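# Step Size versus Inner Iterations in a Generalized Newton Method for Discrete-Time Linear Complementarity Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Newton method of Sun and Yang for discrete-time linear complementarity systems approximately solves a complementarity problem with an $n\times n$ Z-matrix before each Newton step. We determine, up to absolute constants, the worst-case step size restriction when this inner solve consists of $s$ warm-started Newton steps. Let $\nu=\lceil (n+1)/(s+1)\rceil$, and let $h\kappa$ be the time step normalized in the spectral norm. For Z-matrices, assuming only that the inner problems met by the method are feasible, the threshold on $h\kappa$ for finite termination has exact order $\nu^{-1/2}$. For M-matrices it has exact order $1/(1+\log\nu)$. For Z-matrices with feasibility on an explicit ball, a step of order $1/(1+\log\nu)^2$ suffices. Our counterexamples defeat every rule that takes at most $s$ such inner steps per iteration. Thus a dimension-free bound on $h\kappa$ requires $\Omega(n)$ inner steps, even for M-matrices.

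**Key Words:** linear complementarity system; Z-matrix; least element solution; generalized Newton method; finite termination; lower bound

**Mathematics Subject Classification (2020):** 90C33; 49M15

## 1 Introduction

One implicit Euler step of length $h$ for the differential linear complementarity system

$$\dot x=Qx+Cy+f(t),\qquad 0\le y\perp Ay+Bx+g(t)\ge0$$

asks for $(u,v)\in\mathbb R^m\times\mathbb R^n$ such that

$$(I-hQ)u-hCv=u^0+hf,\qquad \min(v,Av+Bu+g)=0. \tag{1.1}$$

Here $u^0$ is the previous state, $f$ and $g$ are evaluated at the new time, and $A$ is a Z-matrix, that is, $a_{ij}\le0$ for $i\ne j$. Call $q\in\mathbb R^n$ *feasible* if $\{y\ge0\mid Ay+q\ge0\}$ is nonempty. This set then has a least element $y(q)$, which solves $\min(y,Ay+q)=0$ (see [6]). All norms are Euclidean or spectral, and

$$L=\max\{\|A_{\alpha\alpha}^{-1}\|\mid A_{\alpha\alpha}\text{ is nonsingular}\},\qquad \kappa=\|Q\|+L\|B\|\|C\|.$$

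Chen and Xiang [5] solve (1.1) by a Newton iteration that computes $y(Bu^k+g)$ at each iterate $u^k$. Sun and Yang [11] allow this inner problem to be solved inexactly, with residuals $\eta_k\to0$, by a Newton method of Chandrasekaran type [4] that can be warm-started. They prove convergence and finite termination when the inner problem is feasible on a ball about $u^0$, $h\kappa<1$, and

$$\tau=\frac{2h(1+L)(1+\|A\|)\|B\|\|C\|}{1-h\kappa}<1. \tag{1.2}$$

These conditions contain no factor depending on the dimension, and very few inner steps are used in the experiments of [11]. It is therefore natural to ask whether the requirement $\eta_k\to0$ can be replaced by a fixed number $s$ of inner steps.

For $s=0$ the method is the primal-dual active set method. Hintermüller, Ito and Kunisch [8] proved its convergence for perturbations of an M-matrix that are sufficiently small in the 1-norm. Curtis and Han [7] treated inexact linear solves for quadratic programs of this kind. Converting a 1-norm condition to the spectral norm by norm equivalence costs a power of $n$. In the other direction, Ben Gharbia and Gilbert [1] constructed P-matrices on which the method cycles. These works do not relate the admissible coupling to the amount of inner work.

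In this paper we find that relation. Put

$$\nu=\left\lceil\frac{n+1}{s+1}\right\rceil,\qquad \ell=1+\lceil\log_2\nu\rceil,\qquad \gamma=\frac{h(\|Qu^0+f\|+L\|C\|\|Bu^0+g\|)}{1-h\kappa}.$$

The results are as follows, with absolute implied constants in the last column.

| Class of systems | At least $s$ inner steps give termination if | For large $\nu$, at most $s$ inner steps can fail with |
|---|---|---|
| Z-matrix, feasible at the iterates | $h\kappa\le1/(10\sqrt\nu)$ (Theorem 3.1) | $h\kappa=O(\nu^{-1/2})$ (Theorem 4.1) |
| M-matrix | $h\kappa\le1/(20\ell)$ (Theorem 3.2) | $h\kappa=O(1/\ell)$ (Theorem 4.2) |
| Z-matrix, feasible within distance $2\gamma$ of $u^0$ | $h\kappa\le10^{-6}/\ell^2$ (Theorem 3.3) | $h\kappa=O(1/\ell)$ (Theorem 4.2) |

The first two rows are sharp in order, uniformly in $n$ and $s$. The M-matrix examples can be made to satisfy every hypothesis that [11, Theorem 3.1] places on the data, with $\tau\to0$ as $\nu\to\infty$. So the answer to the question above is negative whenever $s=o(n)$. The Z-matrix examples are feasible at all iterates and at the solution. We do not claim that they are feasible on the ball used in [11], whose radius is at least $\gamma$. Indeed, the third row shows that a sufficient feasibility margin removes the square-root barrier.

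Some of our tools have earlier sources. The moving error in our examples is related to the chain example for approximate policy iteration in [3, Section 6.2], and cyclic symmetry is used in [1]. Section 3.2 uses the upward truncated variation of Łochowski [10] and the dyadic argument of Rademacher and Menshov, whose variational form appears in [9].

Section 2 estimates Newton iterates under a changing right-hand side. Section 3 proves the sufficient conditions, Section 4 gives the counterexamples, and Section 5 concludes.

### 1.1 Notation and preliminary lemmas

Inequalities, maxima, minima and $x^\pm=\max(\pm x,0)$ are componentwise. M-matrices are nonsingular. We call $D\subseteq\{1,\dots,n\}$ an *M-set* if it is empty or $A_{DD}$ is an M-matrix. When $A_{DD}$ is nonsingular, $J_D$ denotes $A_{DD}^{-1}$ padded with zeros to order $n$. Thus $\|J_D\|\le L$. If $D$ is an M-set and $D'\subseteq D$, then $D'$ is an M-set and $0\le J_{D'}\le J_D$ (see [2]). We often use the following property of Z-matrices:

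$$x\le x',\quad x_i=x_i'\quad\Longrightarrow\quad (Ax)_i\ge(Ax')_i. \tag{1.3}$$

**Lemma 1.1.** *Let $D$ be an M-set. If $x_i\le0$ for $i\notin D$ and $(Ax)_i\le b_i$ for $i\in D$, then $x\le J_Db$.*

*Proof.* The Z-property gives $A_{DD}x_D\le b_D$. Multiply by $A_{DD}^{-1}\ge0$. □

For feasible $q$, let $P(q)=\{i\mid y_i(q)>0\}$. The first assertion below is from [11, Theorem 2.1].

**Lemma 1.2.** *Let $q$ be feasible. Then $P(q)$ is an M-set and $y(q)=-J_{P(q)}q$. Moreover, $-J_Dq\le y(q)$ for every M-set $D$. If $q'\ge q$, then $q'$ is feasible and $P(q')\subseteq P(q)$.*

*Proof.* Write $P=P(q)$. Suppose that $w$ vanishes outside $P$ and $A_{PP}w_P\ge0$. By (1.3), $A\min(w,0)\ge0$. Hence $y(q)+\epsilon\min(w,0)$ lies in the feasible region for small $\epsilon>0$, which forces $w\ge0$. So $A_{PP}$ is a monotone Z-matrix, and therefore an M-matrix. Complementarity gives the formula for $y(q)$. Lemma 1.1 with $x=-y(q)$ and $b=q$ gives the inequality. Finally, $y(q)$ lies in the feasible region for $q'$, so $y(q')\le y(q)$. □

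## 2 Newton steps with a changing right-hand side

### 2.1 The method

For an M-set $D$ and $x=-J_Dq$, define

$$\mathcal N_q(D)=\{i\mid x_i>(Ax+q)_i\}=\{i\in D\mid x_i>0\}\cup\{i\notin D\mid (Ax+q)_i<0\}.$$

**Lemma 2.1.** *If $q$ is feasible and $D'=\mathcal N_q(D)$, then $D'\subseteq P(q)$ and $-J_{D'}q\ge0$.*

*Proof.* We have $x\le y(q)$, so $x_i>0$ implies $i\in P(q)$. If $x_i=0=y_i(q)$, then (1.3) gives $(Ax+q)_i\ge0$. This proves the inclusion. Next, $x^+$ vanishes outside $D'$, and $(Ax^+)_i\le(Ax)_i\le-q_i$ on $D'$. Lemma 1.1 yields $x^+\le-J_{D'}q$. □

**Algorithm 2.1.**

0. Let $q^0=Bu^0+g$. Choose an M-set $D_0$, for example $\emptyset$ or $P(q^0)$. Put $v^0=-J_{D_0}q^0$ and $k=0$.
1. Choose $s_k\ge0$ and take $s_k$ inner steps, obtaining $\bar D=\mathcal N_{q^k}^{s_k}(D_k)$.
2. Put $D_{k+1}=\mathcal N_{q^k}(\bar D)$, and let $(u^{k+1},v^{k+1})$ solve
$$(I-hQ)u-hCv=u^0+hf,\qquad v=-J_{D_{k+1}}(Bu+g).$$
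3. Put $q^{k+1}=Bu^{k+1}+g$. Stop if $\min(v^{k+1},Av^{k+1}+q^{k+1})=0$. Otherwise increase $k$ and return to Step 1.

This is [11, Algorithm 3.1], with its inner problem treated by $s_k$ steps of [11, Algorithm 2.1] from the warm start of [11, Remark 3.2]. We leave tied indices out of the new set. Remark 4.1 shows that this choice is immaterial in the counterexamples.

Assume from now on that $h\kappa<1$. Eliminating $u$ gives, for $k\ge1$,

$$q^k=p+Kv^k,\qquad K=hB(I-hQ)^{-1}C,\qquad p=g+B(I-hQ)^{-1}(u^0+hf), \tag{2.1}$$

and

$$\rho:=L\|K\|\le\frac{h\kappa-h\|Q\|}{1-h\|Q\|}\le h\kappa .$$

Hence $I+J_DK$ is nonsingular for every M-set $D$, and the algorithm is well defined as long as the vectors $q^k$ are feasible. We assume their feasibility in the rest of this section. We measure the error by

$$\delta^k=y(q^k)-v^k\ge0.$$

The algorithm stops at $k\ge1$ exactly when $\delta^k=0$. In that case $(u^k,v^k)$ solves (1.1) and $v^k$ is the least element solution.

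### 2.2 Barriers

A *window* $[a,b]$ is a range of iteration indices with $1\le a<b$. Its upper envelope and oscillation are

$$\bar q=\max_{a\le k\le b}q^k,\qquad \sigma=\bar q-\min_{a\le k\le b}q^k .$$

A vector $z\ge0$ is a *barrier* for the window if

$$z\ge-v^k\quad(a<k\le b),\qquad (Az)_i\ge0\quad(i\in P(\bar q)).$$

If a window is divided into consecutive windows, the sum of their barriers is a barrier for the whole window, by the last part of Lemma 1.2. Lemma 2.1 gives

$$D_k\subseteq P(q^{k-1}),\qquad -J_{D_k}q^{k-1}\ge0,\qquad -v^k\le J_{D_k}(q^k-q^{k-1}). \tag{2.2}$$

In particular, $J_{P(q^{k-1})}(q^k-q^{k-1})^+$ is a barrier for $[k-1,k]$.

The next proposition extends the monotonicity and finite termination of the inner method to a changing $q$.

**Proposition 2.1.** *Let $z$ be a barrier for $[a,b]$. Then:*

*(i) $v^b-v^a\le\delta^a+J_{P(q^b)}(q^a-q^b)$.*

*(ii) $v^a-v^b\le J_{D_a}(\bar q-q^a)+z$.*

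*(iii) If $\sum_{k=a}^{b-1}(s_k+1)\ge n+1$, then $\delta^b\le J_{P(q^b)}(\bar q-q^b)+z$.*

*Proof.* Part (i) follows from $v^b\le-J_{P(q^b)}q^b$ and $y(q^a)\ge-J_{P(q^b)}q^a$.

List all inner and outer iterates from $v^a$ to $v^b$ in order as $x^t=-J_{E_t}\tilde q^t$, where $0\le t\le t_1=\sum_{k=a}^{b-1}(s_k+1)$. Then $\tilde q^t\le\bar q$ and $E_{t+1}=\mathcal N_{\tilde q^t}(E_t)$. Use this formula also to define $E_{t_1+1}$. Inner iterates are nonnegative by Lemma 2.1, so $x^t\ge-z$ for all $t\ge1$.

For $0\le t_0\le t_1$, set

$$\underline x=\min_{t_0\le t\le t_1}x^t,\qquad F_{t_0}=\{i\notin E_{t_0}\mid i\in E_t\text{ for all }t_0<t\le t_1+1\}.$$

We claim that

$$(A\underline x+\bar q)_i\ge0\qquad(i\notin F_{t_0}). \tag{2.3}$$

By (1.3), it suffices to find $t\in[t_0,t_1]$ with $x_i^t=\underline x_i$ and $(Ax^t+\tilde q^t)_i\ge0$. Take a time at which the minimum is attained. If $i\in E_t$, this time works. Otherwise $\underline x_i=0$, and since $i\notin F_{t_0}$, there is $t'\in[t_0,t_1]$ with $i\notin E_{t'+1}$. Then $x_i^{t'}\le0\le(Ax^{t'}+\tilde q^{t'})_i$, so $t'$ works.

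For (ii), take $t_0=0$ and $d=-J_{D_a}\bar q-\underline x-z$. Suppose that $d_i>0$. Since $-J_{D_a}\bar q\le x^0$, the minimum $\underline x_i$ is attained at a positive time. Hence $\underline x_i+z_i\ge0$ and $(-J_{D_a}\bar q)_i>0$. By Lemma 1.2, $i\in D_a\cap P(\bar q)$. In particular $i\notin F_0$, and (2.3) gives

$$(Ad)_i=-\bar q_i-(A\underline x)_i-(Az)_i\le0.$$

Lemma 1.1, applied on the M-set $\{i\mid d_i>0\}\subseteq D_a$, shows that $d\le0$. As $v^b\ge\underline x$, this proves (ii).

For (iii), the sets $F_1,\dots,F_{t_1}$ are pairwise disjoint and $t_1>n$. Choose $t_0\ge1$ with $F_{t_0}=\emptyset$, and put $d=y(\bar q)-\underline x-z$. Then $d\le0$ outside $P(\bar q)$, and $Ad\le0$ on $P(\bar q)$ by (2.3). Hence

$$v^b\ge y(\bar q)-z\ge-J_{P(q^b)}\bar q-z,$$

which is (iii). □

## 3 Sufficient step size conditions

Throughout this section $s_k\ge s$ for all $k$. Thus Proposition 2.1(iii) applies to every window of length at least $\nu$.

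For $k\ge1$, the set $D_k$ determines $v^k$ and $q^k$, so $\delta^k$ takes finitely many values. To prove termination, it is therefore enough to prove

$$\|\delta^b\|\le\tfrac12\|\delta^a\| \tag{3.1}$$

for all windows of some fixed length.

### 3.1 General Z-matrices

Call $[a,b]$ *$\epsilon$-regular* if it has a barrier $z$ with $\|z\|+L\|\sigma\|\le\epsilon\|v^b-v^a\|$.

**Lemma 3.1.** *Suppose that $[a,b]$ is divided into at most $N$ consecutive $\epsilon$-regular windows, where $\epsilon\sqrt N\le1/5$. Let $\Delta_j$ be the increment of $v$ over the $j$th one. Then*

$$\Big(\sum_j\|\Delta_j\|^2\Big)^{1/2}\le\tfrac52\|\delta^a\|.$$

*If also $b-a\ge\nu$, then (3.1) holds.*

*Proof.* Let $z_j,\sigma_j$ be the barriers and oscillations of the pieces. Put $X=\sum_j(\|z_j\|+L\|\sigma_j\|)$ and $Y=(\sum_j\|\Delta_j\|^2)^{1/2}$. The Cauchy–Schwarz inequality gives $X\le Y/5$. Since $\sigma\le\sum_j\sigma_j$, parts (i) and (ii) of Proposition 2.1 give

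$$Y\le\Big\|\sum_j|\Delta_j|\Big\|=\Big\|v^b-v^a+2\sum_j\Delta_j^-\Big\|\le\|\delta^a\|+3X.$$

Thus $Y\le\frac52\|\delta^a\|$ and $X\le\frac12\|\delta^a\|$. If $b-a\ge\nu$, part (iii) with the barrier $\sum_jz_j$ gives $\|\delta^b\|\le X$. □

**Theorem 3.1.** *Let $A$ be a Z-matrix, let $s_k\ge s$ for all $k$, and suppose that every $q^k$ generated is feasible. If $h\kappa\le1/(10\sqrt\nu)$, then Algorithm 2.1 terminates finitely.*

*Proof.* By (2.1) and the barrier given after (2.2), every window of length one is $2\rho$-regular. Apply Lemma 3.1 with $N=\nu$. □

### 3.2 M-matrices

For a real sequence $\phi=(\phi_0,\dots,\phi_T)$, let $\operatorname{rise}(\phi;a,b)=\max_{a\le t\le t'\le b}(\phi_{t'}-\phi_t)$. Define

$$U_\lambda(\phi)=\max\sum_j(\phi_{b_j}-\phi_{a_j}-\lambda),\qquad \Phi(\phi)^2=2\int_0^\infty U_\lambda(\phi)\,d\lambda .$$

The maximum is over all families $a_1<b_1\le a_2<b_2\le\cdots$, including the empty one. Since $2\int_0^\infty(x-\lambda)^+d\lambda=(x^+)^2$, every such family satisfies

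$$\sum_j\big((\phi_{b_j}-\phi_{a_j})^+\big)^2\le\Phi(\phi)^2. \tag{3.2}$$

When $T=2^{\ell-1}$, the dyadic intervals $S=[i2^j,(i+1)2^j]\subseteq[0,T]$ with $j\ge0$ have $\ell$ different lengths. We write $\Delta_S\phi$ for the increment over $S$.

**Lemma 3.2.** *The following statements hold.*

*(i) If $c_i\ge0$ and $\phi_b-\phi_a\le\sum_ic_i\operatorname{rise}(\psi^i;a,b)$ for all $a<b$, then $\Phi(\phi)\le\sum_ic_i\Phi(\psi^i)$.*

*(ii) $\Phi(\phi)\le(\phi_T-\phi_0)^++3\Phi(-\phi)$.*

*(iii) If $T=2^{\ell-1}$, then $\Phi(\phi)^2\le2\ell\sum_S((\Delta_S\phi)^+)^2$.*

*Proof.* (i) Terms with $c_i\Phi(\psi^i)=0$ contribute nothing and may be discarded. If none remain, $\phi$ is nonincreasing and $\Phi(\phi)=0$. Otherwise put $c=\sum_ic_i\Phi(\psi^i)$ and $\lambda_i=\lambda\Phi(\psi^i)/c$. Then $\sum_ic_i\lambda_i=\lambda$, so $U_\lambda(\phi)\le\sum_ic_iU_{\lambda_i}(\psi^i)$. Integration gives $\Phi(\phi)^2\le c^2$.

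(ii) Put $\omega=\operatorname{rise}(\phi;0,T)$. The identity

$$\sum_{j=1}^N(\phi_{b_j}-\phi_{a_j}-\lambda)=(\phi_{b_N}-\phi_{a_1}-\lambda)+\sum_{j<N}(\phi_{b_j}-\phi_{a_{j+1}}-\lambda)$$

shows that $U_\lambda(\phi)\le(\omega-\lambda)^++U_\lambda(-\phi)$. Hence $\Phi(\phi)\le\omega+\Phi(-\phi)$. By (3.2), $\omega\le\phi_T-\phi_0+2\Phi(-\phi)$.

(iii) Each $[a_j,b_j]$ splits into at most $2\ell$ dyadic intervals, and different $j$ use different ones. Thus $U_\lambda(\phi)\le\sum_S(\Delta_S\phi-\lambda/(2\ell))^+$. Integrate this inequality. □

For a vector sequence on a window $[a,b]$, apply $\Phi$ componentwise and put

$$\Psi(v)^2=\|\Phi(v)\|^2+\|\Phi(-v)\|^2 .$$

Lemma 3.2 shows that $\Psi$ is subadditive and that

$$\Psi(v)\le\|(v^b-v^a)^+\|+4\|\Phi(-v)\|. \tag{3.3}$$

On a window of length $2^{\ell-1}$, define $H(v)^2=\sum_S\|\Delta_Sv\|^2$. By (3.2) and Lemma 3.2(iii),

$$H(v)\le\sqrt\ell\,\Psi(v),\qquad \Psi(v)\le\sqrt{2\ell}\,H(v). \tag{3.4}$$

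**Theorem 3.2.** *Let $A$ be an M-matrix and let $s_k\ge s$ for all $k$. If $h\kappa\le1/(20\ell)$, then Algorithm 2.1 terminates finitely.*

*Proof.* Every $q$ is feasible. Fix a window $[a,b]$ of length $2^{\ell-1}\ge\nu$, and put $X=L\Psi(q)$. Since $H(q)\le\|K\|H(v)$, (3.4) gives

$$X\le\sqrt2\,\ell\rho\,\Psi(v)\le\Psi(v)/13.$$

By (2.2), $A^{-1}\operatorname{rise}(q;a',b')$ is a barrier for any subwindow $[a',b']$. Proposition 2.1(ii) therefore gives

$$v^{a'}-v^{b'}\le2A^{-1}\operatorname{rise}(q;a',b').$$

Lemma 3.2(i) yields $\Phi(-v)\le2A^{-1}\Phi(q)$, so $\|\Phi(-v)\|\le2X$. Proposition 2.1(i) gives $\|(v^b-v^a)^+\|\le\|\delta^a\|+X$. Now (3.3) implies $13X\le\|\delta^a\|+9X$. Finally, Proposition 2.1(iii) gives

$$\|\delta^b\|\le L\|\Phi(-q)\|+L\|\Phi(q)\|\le2X\le\tfrac12\|\delta^a\|.\qquad\square$$

### 3.3 Z-matrices with a feasibility margin

The last proof uses $A^{-1}$ to dominate all the matrices $J_D$. For a general Z-matrix, we instead build barriers by averaging least element solutions at nearby points.

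**Theorem 3.3.** *Let $A$ be a Z-matrix and let $s_k\ge s$ for all $k$. Suppose that $h\kappa\le10^{-6}/\ell^2$ and that $Bu+g$ is feasible whenever $\|u-u^0\|\le2\gamma$. Then Algorithm 2.1 is well defined and terminates finitely.*

*Proof.* **Step 1: a feasible ball.** Put $R=L(\|q^0\|+\|B\|\gamma)$. Let $u(w)$ solve the first equation of (1.1) with $v=w$. Then

$$\|u(w)-u^0\|\le\frac{h(\|Qu^0+f\|+\|C\|\|w\|)}{1-h\|Q\|},$$

and the right side equals $\gamma$ when $\|w\|=R$. Hence $p+Kw$ is feasible for $\|w\|\le2R$, and $L\|p+Kw\|\le R$ for $\|w\|\le R$.

The contraction $w\mapsto-J_{D_k}(p+Kw)$ therefore preserves the ball of radius $R$, and its fixed point is $v^k$. By induction all $q^k$ are feasible, with $\|v^k\|\le R$ and $\|\delta^k\|\le2R$ for $k\ge1$. We may assume that $R>0$.

Call a window *small* if its length is at most $2^{\ell-1}$ and $\Psi(v)\le R/(64\ell)$ on it. Extend its sequences to length $2^{\ell-1}$ by repeating their last terms, which does not change $\Phi$. For a dyadic interval $S$, put $H_S^2=\sum_{S'\subseteq S}\|\Delta_{S'}v\|^2$, where $S'$ is dyadic.

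**Step 2: barriers inside a small window.** Let $[a,b]$ be the part of $S$ within the original window, and suppose that $a<b$. We claim that it has a barrier with

$$\|z\|+L\|\sigma\|\le20\sqrt\ell\,\rho H_S. \tag{3.5}$$

Each initial segment of $S$ consists of at most $\ell$ dyadic intervals. Applying the Cauchy–Schwarz inequality in each component gives $L\|\sigma\|\le2\sqrt\ell\,\rho H_S$.

Let $\lambda=8\sqrt\ell$ and $\xi=\lambda\sum_{S'\subseteq S}G_{S'}\Delta_{S'}v$, with independent standard normal variables $G_{S'}$. By (3.4), $\mathbb E\|\xi\|^2=\lambda^2H_S^2\le R^2/64$. So the event $\Omega=\{\|\xi\|\le R\}$ fails with probability at most $1/64$.

On $\Omega$, the vector $q'=q^a+K\xi$ is feasible. With $P=P(q^a)$, put $\zeta=y(q')+J_Pq'$ on $\Omega$ and $\zeta=0$ otherwise. On $\Omega$, Lemma 1.2 gives

$$0\le\zeta\le(J_P-J_{P(q')})K\xi,\qquad (A\zeta)_i=(Ay(q')+q')_i\ge0\quad(i\in P).$$

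Define $z=(8/\lambda)\mathbb E\zeta+J_P\sigma$. Then $z\ge0$, $Az\ge\sigma$ on $P$, and $\|z\|\le16\rho H_S+L\|\sigma\|$. This gives the bound in (3.5).

To see that $z$ is a barrier, it suffices by (2.2) to show that $z\ge w:=J_{D_k}(q^k-q^{k-1})$ for $a<k\le b$. Fix $i\notin P$, and define

$$\psi(x)=-(J_{D_k}Kx)_i,\qquad \omega^2=\sum_{S'\subseteq S}\psi(\Delta_{S'}v)^2.$$

Then $|w_i|\le\omega$ and $|\psi(v^{k-1}-v^a)|\le\sqrt\ell\,\omega$. On $\Omega$, Lemma 1.2 and (2.2) give

$$\zeta_i=y_i(q')\ge\big(-(J_{D_k}q')_i\big)^+\ge\psi(\xi)^+-\sqrt\ell\,\omega .$$

The variable $\psi(\xi)$ is centered normal with standard deviation $\lambda\omega$. Using the Cauchy–Schwarz inequality on the complement of $\Omega$, we get

$$\mathbb E\zeta_i\ge\Big(\frac1{\sqrt{2\pi}}-\frac18\Big)\lambda\omega-\sqrt\ell\,\omega\ge\frac{\lambda\omega}8 .$$

Hence $w_i\le z_i$ outside $P$. The same holds outside $D_k$, where $w_i=0$. On $P\cap D_k$ we have $Aw\le\sigma\le Az$. Lemma 1.1 gives $w\le z$, proving the claim.

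**Step 3: small windows are regular.** By Proposition 2.1(ii) and (3.5), $\|(\Delta_Sv)^-\|\le20\sqrt\ell\,\rho H_S$. Also $\sum_SH_S^2\le\ell H(v)^2\le\ell^2\Psi(v)^2$. Lemma 3.2(iii) therefore gives

$$\|\Phi(-v)\|\le29\ell^2\rho\,\Psi(v).$$

By (3.3), $\Psi(v)\le2\|\Delta\|$, where $\Delta$ is the increment over the small window. Applying (3.5) to the whole window shows that it is $40\ell\rho$-regular.

**Step 4: counting the pieces.** Fix any window $[a,b]$ of length $2^{\ell-1}$. Divide it from the left by taking a longest small window, possibly of length zero, then one further step, and repeating. Every piece of positive length is $40\ell\rho$-regular.

If a completed pair of pieces has increments $\Delta$ and $\Delta'$, maximality and subadditivity give $2\|\Delta\|+\|\Delta'\|>R/(64\ell)$. Hence

$$\|\Delta\|^2+\|\Delta'\|^2>\frac{R^2}{5(64\ell)^2}.$$

Put $N=250(64\ell)^2$, so that $40\ell\rho\sqrt N<1/5$. If there were $N/2$ completed pairs, the squared increments of the first $N/2$ pairs would sum to more than $25R^2$. This contradicts Lemma 3.1, since $\|\delta^a\|\le2R$. There are thus at most $N$ pieces, and Lemma 3.1 gives (3.1). □

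## 4 Counterexamples

Put $r=s+1$. We first specify the reduced data $(A,K,p)$ of (2.1). Suppose that all principal submatrices of $A$ are nonsingular, that $K$ vanishes outside the block with rows $\mathcal I$ and columns $\mathcal O$, and that

$$\rho_*:=\|K\|\max_\alpha\|(J_\alpha)_{\mathcal O\mathcal I}\|<1.$$

For each M-set $D$, the equations $v=-J_Dq$ and $q=p+Kv$ then have a unique solution. Denote its second component by $q_D$. A nonempty family $\mathcal D$ of M-sets is a *trap* if, for every $D\in\mathcal D$,

$$q_D\text{ is feasible},\qquad \mathcal N_{q_D}(D)\not\subseteq D,\qquad \mathcal N_{q_D}^t(D)\in\mathcal D\quad(1\le t\le r).$$

**Lemma 4.1.** *Suppose that such data have order at most $n$, have a trap, and satisfy $\rho_*<c\le1$. For every $h>0$ there is a system (1.1) of order $n$ with $h\kappa<c$ and the following property. If Algorithm 2.1 starts from $v^0=y(q^0)$ and all $s_k\le s$, then all $q^k$ are feasible and the algorithm never stops. The construction preserves the M-matrix property and solvability.*

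*Proof.* Pad the data to order $n$ with decoupled variables having $a_{ii}=p_i=1$. These never enter $D$.

Let $\Lambda_1$ be diagonal with entries $1$ on $\mathcal I$ and $\Lambda>0$ elsewhere. Define $\Lambda_2$ in the same way using $\mathcal O$. Replace $(A,K,p)$ by $(\Lambda_1A\Lambda_2,K,\Lambda_1p)$, noting that $\Lambda_1K\Lambda_2=K$. This rescales $v$ and $Av+q$ by positive diagonal matrices, so the trap persists. Each $J_\alpha$ becomes $\Lambda_2^{-1}J_\alpha\Lambda_1^{-1}$. Hence $L\|K\|\to\rho_*$ as $\Lambda\to\infty$. Fix $\Lambda$ with $L\|K\|<c$.

Choose $D\in\mathcal D$, let $\mathbf 1_D$ be its indicator vector, and put $q^0=\mathbf 1_{D^c}-A\mathbf 1_D$. Take

$$m=n,\quad Q=0,\quad B=I,\quad C=K/h,\quad g=p,\quad u^0=q^0-p,\quad f=-u^0/h.$$

Then $h\kappa=L\|K\|$. By Lemma 1.2, $y(q^0)=\mathbf 1_D$, and $\mathcal N_{q^0}(D)=D$. Thus $D_1=D$, and all later sets lie in the trap. At each of them, some component of $Av^k+q^k$ is negative. □

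Both examples have unit diagonal before this scaling. We describe them through the *inputs* $\pi=v-(Av+q)$. Call an index *on* if it belongs to $D$, and *off* otherwise. The vector $v=-J_Dq$ equals $\pi$ at the on indices and zero at the off indices. One application of $\mathcal N_q$ makes an index on exactly when its input is positive.

In both examples, $j$ is taken modulo $T$ and $\theta=1-1/T$.

### 4.1 Z-matrices

**Theorem 4.1.** *Let $T=\lfloor n/(4(s+1))\rfloor\ge256$. There is a solvable system (1.1), with a Z-matrix of order $n$ and $h\kappa<16/\sqrt T$, such that Algorithm 2.1, started from $v^0=y(q^0)$, never stops for any choice of $s_k\le s$. All vectors $q^k$ are feasible.*

*Proof.* Use $T$ lines of variables $v_{j,l}$, $1\le l\le3r$, joined in a ring. Add $T$ gate variables $\chi_j$. The order is $T(3r+1)\le n$. The inputs are

$$\pi_{j,1}=\theta v_{j-1,3r}+1+2\chi_j,\qquad \pi_{j,l}=v_{j,l-1}\quad(l>1),\qquad \pi_{\chi_j}=T\sum_{i\ne j}\chi_i+a_j .$$

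Here $-a_j$ is the component of $q$ at gate $j$. Only these components depend on $v$. The coupling $q=p+Kv$ is

$$a_{j+1}=-1+\beta d_j,\qquad d_j=\theta v_{j-1,3r}+1-v_{j,2r},$$

where

$$\epsilon=\frac1{4T},\qquad W=\sum_{i=0}^{T-1}\theta^i,\qquad \beta=\frac{1+\epsilon}W<\frac2T .$$

If the first $2r$ nodes of line $j$ are on, then $d_j=-2\chi_j$.

**The norm bound.** Let $\mathcal I$ consist of the gates, and let $\mathcal O$ consist of the nodes $(j,2r)$ and $(j,3r)$. The nonzero rows of $K$ have disjoint supports, so $\|K\|\le\sqrt2\,\beta$.

The matrix $A$ is block triangular. Its ring block is an M-matrix. All entries of the inverses of that block's principal submatrices lie between $0$ and $1/(1-\theta^T)<2$. A principal gate block of order $d$ is $(1+T)I-T\mathbf 1\mathbf 1^{\mathsf T}$. Its inverse has norm $1$ if $d=1$, and at most $1/(T-1)$ if $d\ge2$. Thus every principal submatrix of $A$ is nonsingular, and

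$$\|(J_\alpha)_{\mathcal O\mathcal I}\|\le4\sqrt{2T}\,\max\Big\{1,\frac{\sqrt T}{T-1}\Big\}=4\sqrt{2T}.$$

It follows that $\rho_*<16/\sqrt T$.

**The trap.** Say that line $j$ is *cut at $l$* if its off nodes are $(j,l),\dots,(j,3r)$. Let $\mathcal D$ consist of the following sets, for all $j$. Lines not mentioned are entirely on.

- Type 1: line $j$ is cut at $l\le2r$, and either no gate or only gate $j+1$ is on.
- Type 2: line $j$ is cut at $l>2r$, and only gate $j+1$ is on.
- Type 3: line $j$ is cut at $l>2r$, line $j+1$ is cut at $l'\le l-2r$, and no gate is on.

These are M-sets, since each contains at most one gate. In each case we compute $q_D$, hold it fixed, and follow $t\le r$ applications of $\mathcal N_{q_D}$.

*Type 1.* Following the ring from line $j+1$ gives $d_j=W+2\theta^{T-1}\chi_{j+1}$. Thus $a_{j+1}=\epsilon$ if the gate is off, and $a_{j+1}=\epsilon/(1-2\beta\theta^{T-1})$ if it is on. In both cases

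$$0<a_{j+1}<2\epsilon,\qquad a_i\le-1\quad(i\ne j+1).$$

Since $2\epsilon T=1/2$, gate $j+1$ is the only gate on after each step. All on ring nodes, and the first off node, have positive inputs. The other off ring nodes have zero input. The cut therefore moves to $l+t\le3r$, giving type 1 or type 2.

*Type 2.* Now $d_j=0$, so $\chi_{j+1}=a_{j+1}=-1$. Every node of line $j+1$ has value $-1$. Line $j+2$ has value $1-\theta>0$, and all remaining on ring nodes are positive. We have $d_{j+1}=2$ and all other $d_i=0$, so all $a_i<-1/2$.

The first step switches off the gate and all of line $j+1$, and advances the cut in line $j$. Afterwards the gates stay off, and each cut advances one node per step. A cut disappears when it passes $3r$. After $t$ steps, line $j+1$ is cut at $t$. The set has type 3 if $l+t\le3r$, and type 1 otherwise.

*Type 3.* Here $d_{j+1}=1$ and all other $d_i=0$. Again all $a_i<-1/2$, and both cuts advance. If $l+t\le3r$, the result has type 3. Otherwise only the cut at $l'+t\le2r$ remains, and the result has type 1.

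In every case the first step switches a node on. To verify feasibility of $q_D$, take $\chi=a^+$. This satisfies $\chi_j\ge\pi_{\chi_j}$ for all $j$, and solving $v=\pi$ on the ring gives positive values. Thus $\mathcal D$ is a trap.

Finally, $\chi=0$ and $v_{j,l}=T$ give $a_j=-1$ and solve the coupled problem. Lemma 4.1 completes the proof. □

### 4.2 M-matrices

**Theorem 4.2.** *Let $T=\lfloor n/(s+1)\rfloor$ satisfy $\ln(T/2)\ge15$. There is a system (1.1), with an M-matrix of order $n$ and $h\kappa<11/\ln(T/2)$, such that Algorithm 2.1, started from $v^0=y(q^0)$, never stops for any choice of $s_k\le s$.*

*Proof.* **A circulant problem.** Define $A_0$ on $\mathbb R^T$ by $(A_0x)_j=x_j-\theta x_{j-1}$. Then $\|A_0^{-1}\|=T$ and $x^{\mathsf T}A_0x\ge\|x\|^2/T$. Put

$$N=\lfloor(T-1)/2\rfloor,\qquad \mu=\sum_{k=1}^N\frac1k>\ln(T/2).$$

For small $\epsilon\ge0$, let

$$c_j=\sum_{k=1}^N\frac{1-\cos(2\pi k(j-1)/T)}k-\epsilon .$$

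Then $c_1=-\epsilon$, all other $c_j$ are positive, and their mean is $\mu-\epsilon$. Define $\xi_0=0$ and $\xi_j=\theta\xi_{j-1}+c_j$ for $1\le j<T$. With $e_0$ the unit vector of index $0$,

$$A_0\xi=c-We_0,\qquad W=\sum_{j=1}^T\theta^{T-j}c_j .$$

At $\epsilon=0$ we have $W\ge T\mu/\mathrm e$.

Use the Fourier transform $\hat x(k)=\sum_jx_j\mathrm e^{-2\pi\mathrm ijk/T}$ for $|k|\le T/2$. The symbol $\alpha(k)$ of $A_0$ satisfies $|\alpha(k)|\le(1+2\pi|k|)/T$, and $|\hat c(k)|\le T/(2|k|)$ for $k\ne0$. Let $K_0$ be the real circulant matrix with symbol zero at $k=0$ and

$$-\frac{\hat c(k)}{\hat\xi(k)}=\frac{\hat c(k)\alpha(k)}{W-\hat c(k)}\qquad(k\ne0).$$

With $p_0=-(\mu-\epsilon)\mathbf 1$, this gives $p_0+K_0\xi=-c$. At $\epsilon=0$,

$$T\|K_0\|\le\frac{\pi+1/2}{\mu/\mathrm e-1/2}<\frac{11}{\ln(T/2)}<1. \tag{4.1}$$

The strict bound persists for small $\epsilon>0$. In particular, $x^{\mathsf T}(A_0+K_0)x>0$ for $x\ne0$.

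We also need the configuration with two adjacent zeros. Let $\xi'$ and $c'=-(p_0+K_0\xi')$ be determined by

$$\xi_0'=\xi_1'=0,\qquad (A_0\xi')_j=c_j'\quad(j\ne0,1).$$

This system is nonsingular and depends continuously on $\epsilon$. At $\epsilon=0$ its solution is $\xi'=\xi$. For $\epsilon>0$, the vector $d=\xi'-\xi$ has $d_0=0$ and $d_1=\epsilon$, so

$$0<d^{\mathsf T}(A_0+K_0)d=-\epsilon c_1'.$$

We can therefore fix $\epsilon>0$ so small that both $b=c$ and $b=c'$ satisfy

$$b_1<0,\qquad \theta b_j+b_1>0\quad(j\ne1). \tag{4.2}$$

In particular, $b_j>0$ and $b_j+\theta b_1>0$ for $j\ne1$.

**The trap.** Replace each index by a line of $r$ nodes, with inputs

$$\pi_{j,1}=\theta v_{j-1,r}+b_j,\qquad \pi_{j,l}=v_{j,l-1}\quad(1<l\le r),$$

and coupling $b=-(p_0+K_0(v_{j,r})_j)$. The matrix $A$ is an M-matrix, since $I-A\ge0$ has spectral radius $\theta^{1/r}<1$. Let $\mathcal I$ and $\mathcal O$ consist of the first and the last nodes of the lines, respectively. Then $(A^{-1})_{\mathcal O\mathcal I}=A_0^{-1}$, and hence $\rho_*=T\|K_0\|$.

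Let $\mathcal D$ consist of the sets whose off nodes form an arc that starts at some $(j,l)$ and ends at $(j,r)$ or $(j+1,r)$. By cyclic symmetry, take $j=0$. The vector $b$ belonging to $q_D$ is then $c$ or $c'$, respectively, so (4.2) holds. Keep it fixed.

If the arc ends at $(0,r)$, all nodes of line $1$ have value $b_1<0$, and the next step switches them off. If line $1$ is already entirely off, it stays so at every step that begins with $(0,r)$ off. All other on nodes have positive input by (4.2). The first node of the arc also has positive input. When that node lies in line $1$, its input is at least $\theta b_0+b_1>0$. The remaining nodes of the arc have nonpositive input.

After $t$ steps, $1\le t\le r$, the arc thus starts $t$ nodes later and ends at $(1,r)$. Its start has not passed $(1,r)$, so the set lies in $\mathcal D$. Every $q$ is feasible, and hence $\mathcal D$ is a trap. Apply Lemma 4.1 and (4.1). □

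**Remark 4.1.** In both traps, zero inputs occur only at nodes $(j,l)$ with $l>1$ whose predecessor is off. Add a small $\eta>0$ to the components of $p$ at all ring nodes with $l>1$. The zero inputs become $-\eta$. The other inputs are finitely many and nonzero, so they keep their signs, and the feasibility arguments still apply. Thus the examples can be taken without ties, and no treatment of ties in the inner method avoids the failure.

**Remark 4.2.** Multiplying $(A,B,g)$ by $t>0$ changes neither $\kappa$ nor the iterates $(u^k,v^k)$. It replaces $(1+L)(1+\|A\|)\|B\|$ by $(t+L)(1+t\|A\|)\|B\|$. In our examples, the constant $\tau$ of (1.2) therefore tends to $2h\kappa/(1-h\kappa)$ as $t\to0$. For large $\nu$, the system of Theorem 4.2 then satisfies all assumptions on the data in [11, Theorem 3.1]. It is the requirement $\eta_k\to0$ that cannot be met with $s$ inner steps.

Let $c_Z(n,s)$ be the supremum of all $c\in(0,1]$ such that Algorithm 2.1 with $s_k\equiv s$ terminates whenever $A$ is a Z-matrix of order $n$, $h\kappa<c$, and the generated $q^k$ are feasible. Define $c_M(n,s)$ likewise for M-matrices.

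**Corollary 4.1.** *Uniformly in $n\ge1$ and $s\ge0$,*

$$c_Z(n,s)=\Theta\big(\nu^{-1/2}\big),\qquad c_M(n,s)=\Theta\Big(\frac1{1+\log\nu}\Big).$$

*In particular, either threshold stays bounded away from zero as $n\to\infty$ if and only if $s=\Omega(n)$.*

*Proof.* Theorems 3.1 and 3.2 give the lower bounds. Theorems 4.1 and 4.2 give the upper bounds for large $\nu$. For bounded $\nu$, the upper bound $1$ suffices. □

## 5 Concluding remarks

Truncating the inner solve to $s$ warm-started steps reduces the guaranteed step size by a factor that depends, up to constants, only on $(n+1)/(s+1)$. The factor is logarithmic for M-matrices. It is a square root for Z-matrices when feasibility is assumed only along the run. These are worst-case statements: the examples are nonsymmetric and may be badly conditioned, and the constants have not been optimized.

For Z-matrices with feasibility on the ball of radius $2\gamma$, our bounds leave a gap between $\ell^{-2}$ and $\ell^{-1}$. We also do not know whether the logarithmic loss occurs when $A$ is a symmetric M-matrix.
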